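\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\title{The Sample Complexity of Learning Sparsest Linear Causal DAGs with Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear non-Gaussian acyclic model with latent confounders (LvLiNGAM), the sparsest DAG of the observational equivalence class is generically unique. Cai and Hara (2026) gave a procedure that identifies it for any number of confounders. Their theorem assumes exact cumulants and bounds neither the sample size nor the running time.

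In this paper, we show that both are governed by one graph parameter, the fan number $N$, which is at most $2^{\ell}$ when every variable has at most $\ell$ latent parents. For every DAG with bounded random coefficients and bounded total effects, our method recovers the exact graph in time $N\cdot\mathrm{poly}$ from a mixing matrix known to accuracy $1/(N\cdot\mathrm{poly})$. If any two variables share a bounded number of latent parents, $N^2\cdot\mathrm{poly}$ samples suffice. Conversely, no method succeeds on all DAGs of fan number $N$ with $N^2/\mathrm{poly}$ samples. Thus the sparsest DAG can require exponentially more data than the mixing matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}
Non-Gaussian disturbances make a linear causal DAG identifiable when all variables are observed \citep{shimizu2006}. \citet{hoyer2008} added latent variables to this model and reduced it to a canonical form whose latent variables are independent roots. The mixing matrix is then identifiable up to the order and scale of its columns \citep{eriksson2004}, but several DAGs can share it, because a latent variable may trade places with a disturbance \citep{salehkaleybar2020}. \citet{wang2023} recover the observed structure when there are no bows, that is, no confounded parent--child pairs. \citet{schkoda2024} and \citet{chen2025} treat bows with higher-order cumulants.

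\citet{yang2022} and \citet{schkoda2024} showed that, for generic coefficients, sparsity singles out the true DAG among the candidates. \citet{yang2022,yang2024} also gave algorithms that recover it from the mixing matrix, and \citet{dai2026} recover equivalence classes of models with arbitrary latent structure and cycles. These guarantees concern exact inputs.

\citet{cai2026} proposed a top-down procedure intended for finite samples. Their main theorem states that, for generic coefficients and generic cumulants, it identifies the total-effect columns of the mixing matrix up to a permutation consistent with the sparsest DAG, for any number of confounders. This too is a statement about exact cumulants. Moreover, their parent--child criterion searches a product of candidate sets, which can be exponentially large even when there is only one confounder. They leave accuracy and computational cost as open problems.

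In this paper, we strengthen their theorem to a finite-sample guarantee with a bound on the running time, and we prove that its dependence on the fan number $N$ of Definition~\ref{def:fan} is optimal. Genericity is made quantitative by letting the coefficients be random, as in smoothed analysis \citep{spielman2004}. We assume no lower bound on total effects or on minors of the mixing matrix. Such quantities can be exponentially small even in a chain.

The upper bound rests on two ideas. First, we add the observed variables one at a time and retain only those swaps of latent variables with disturbances that preserve the graph found so far. The retained swaps have nested supports, which confines the search for each edge to a single fan. Second, a wrong candidate can amplify estimation errors by an exponential factor, but we show that it amplifies the randomness of the coefficients by the same factor. This cancellation gives the sharp dependence on $N$. The mixing matrix itself is estimated by a standard tensor method \citep{harshman1970,goyal2014,bhaskara2014}.

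The lower bound hides a random subset-sum problem in a fan. \citet[Proposition~1]{li2026} used the same two-layer configuration to prove worst-case NP-completeness of a missing-edge problem for multi-environment covariance data. Our bound is statistical and holds for random coefficients. Its second-moment argument follows the approach used for random subset sums and partitions \citep{lueker1998,borgs2001}.

Our contributions are the following: (1) for every canonical LvLiNGAM, we recover the sparsest DAG and its total-effect columns from an inexact mixing matrix in time linear in $N$ (Theorem~\ref{thm:robust}); (2) we derive a sample bound proportional to $N^2$ that needs only one nonvanishing cumulant order in place of generic cumulants (Theorem~\ref{thm:main}); (3) we prove a lower bound that matches it up to polynomial factors when pairs of variables share boundedly many latent parents (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).

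\section{Preliminaries}\label{sec:prelim}
\subsection{Canonical LvLiNGAM}
Let $\cG$ be a DAG on $\bm V=\bm X\cup\bm L$, with $p$ observed variables $\bm X$ and $q$ latent variables $\bm L$. Each latent variable has no parents and at least two children. The model is
\begin{equation}\label{eq:model}
\bm X=\bm\Lambda\bm L+\bm B\bm X+\bm e,\qquad
\bm M=(\bm I-\bm B)^{-1}[\bm\Lambda,\ \bm I],
\end{equation}
where $\bm B$ and $\bm\Lambda$ are supported on the edges of $\cG$. The \emph{exogenous variables} $L_1,\dots,L_q,e_1,\dots,e_p$ are independent, centered and non-Gaussian. We write $\bm m_u$ for the column of the mixing matrix $\bm M$ that belongs to an exogenous variable $u$, and put $\bm a_u=\bm m_u/\|\bm m_u\|$. Unmarked norms are Euclidean or spectral. Throughout, $r=2p+q$, $n$ is the sample size, and $s$ is an upper bound on the number of latent parents common to two observed variables.

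We fix a causal order as follows. Repeatedly delete the observed sink that is listed last in the data, and number the variables $p,p-1,\dots,1$ as they are deleted. This numbering depends only on $\cG$ and is unknown to the algorithm. As in \citet{cai2026}, each latent variable is scaled so that the coefficient to its first child is one. All other edge coefficients are \emph{free}, and $\bm\theta_i$ is the vector of free coefficients on the edges into $X_i$.

For almost all free coefficients, $\cG$ is the unique sparsest DAG in its observational equivalence class, up to the names of the latent variables (\citealp{yang2022}; \citealp[Lemma~1]{schkoda2024}). Our goal is therefore to recover $\cG$. We use the following form of genericity.

\begin{assumption}\label{as:coef}
The vectors $\bm\theta_1,\dots,\bm\theta_p$ are independent, and there is $\phi\ge1$ such that
\[
\Pr\big(|\bm\alpha^\top\bm\theta_i|\le t\|\bm\alpha\|_\infty\big)\le\phi t
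\qquad\text{for all } i,\ \bm\alpha\ne\bm0,\ t>0 .
\]
\end{assumption}
This holds whenever the free coefficients are independent with densities at most $\phi/2$. In particular, it covers small random perturbations of arbitrary coefficients. For $R\ge1$, we call the model \emph{$R$-bounded} if all entries of $\bm B$, $\bm\Lambda$ and $\bm M$ have absolute value at most $R$.

\begin{definition}[Fan number]\label{def:fan}
A \emph{fan} consists of an apex $V\in\bm V$, a target $X_i$, a set of observed mediators $X_k$ with $V\to X_k\to X_i$, and pairwise disjoint sets
\[
\bm L_k\subseteq\big(\bm L\cap\Pa(X_k)\cap\Pa(X_i)\big)\setminus\{V\},
\]
one for each mediator. The edge $V\to X_i$ may be present or absent. The weight of the fan is $\prod_k(1+|\bm L_k|)$. The \emph{fan number} $N=N(\cG)$ is the largest weight of a fan, where an empty product is one.
\end{definition}
Bow-free DAGs have $N=1$. If every variable has at most $\ell$ latent parents, then $N\le2^\ell$, whatever the observed DAG and the total number of confounders. If every variable has at most $\Delta$ children, then $N\le(s+1)^\Delta$.

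\subsection{Cumulants}
Let $\kappa^{(K)}(u)$ be the $K$-th order cumulant of $u$. By independence and multilinearity, the $K$-th order cumulant tensor of $\bm X$ is
\begin{equation}\label{eq:cum}
\mathcal C^{(K)}=\sum_{u\text{ exogenous}}\kappa^{(K)}(u)\,\bm m_u^{\otimes K}.
\end{equation}
\begin{assumption}\label{as:noise}
There are an order $K\ge2s+3$ and numbers $H\ge1$, $\nu>0$ such that $\E u^{2K}\le H^{2K}$ and $|\kappa^{(K)}(u)|\ge\nu$ for every exogenous variable $u$.
\end{assumption}
The exogenous variables may be identically distributed. This case is excluded by \citet{cai2026}, who match total effects through distinct cumulants.

\section{Proposed Method}\label{sec:method}
The method has three steps. Step~1 estimates the directions $\bm a_u$, Step~2 finds the causal order, and Step~3 decides which columns are disturbances and which edges are present. Step~3 is the new part. The proofs are in Appendices~\ref{app:ica} and~\ref{app:main}.

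Fix $\delta\in(0,1)$ and a known upper bound $\Xi$ on $r,K,R,\phi,H,1/\nu$ and $1/\delta$. An \emph{$\eta$-approximation} is an unlabeled list of $p+q$ vectors $\hat{\bm a}_u$, one for each exogenous variable, with $\min_\pm\|\hat{\bm a}_u\pm\bm a_u\|_\infty\le\eta$.

In Step~1, put $d=\lfloor(K-1)/2\rfloor$ and draw independent standard Gaussian vectors $\bm x,\bm y\in\mathbb R^p$. For $\bm z\in\{\bm x,\bm y\}$, contract the plug-in estimate of $\mathcal C^{(K)}$ with $\bm z$ in one mode and, if $K$ is even, with $\bm y$ in another. Arrange the result as a $p^d\times p^d$ matrix $\hat{\bm Q}(\bm z)$. Obtain $\tilde{\bm Q}$ from $\hat{\bm Q}(\bm y)$ by discarding the singular values that are at most $\Xi^{c_1K}/\sqrt n$. Take eigenvectors of $\hat{\bm Q}(\bm x)\tilde{\bm Q}^{+}$ for its $\operatorname{rank}\tilde{\bm Q}$ eigenvalues of largest modulus. Reshape each one as a $p\times p^{d-1}$ matrix, and return its longest column, normalized.

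\begin{lemma}\label{lem:ica}
There are absolute constants $c_1,c_2,c_3$ such that, under Assumption~\ref{as:coef}, the coefficients have the following property with probability at least $1-\delta$. If the model is $R$-bounded, Assumption~\ref{as:noise} holds and $n\ge\Xi^{c_3K}$, then with probability at least $1-\delta$ Step~1 returns an $\eta$-approximation with $\eta=\Xi^{c_2K}/\sqrt n$.
\end{lemma}

To describe the other steps, consider the $p\times r$ matrices
\begin{equation}\label{eq:FC}
\bm F=[\bm I-\bm B,\ \bm\Lambda,\ \bm I],\qquad
\bm C=[\bm I,\ \bm M]=\bm T\bm F,\qquad\text{where }\bm T=(\bm I-\bm B)^{-1}.
\end{equation}
Their columns are indexed by the \emph{labels} $\cU=\bm X\cup\bm L\cup\{e_1,\dots,e_p\}$. Let $\supp(u)\subseteq[p]$ be the support that $\cG$ prescribes for the column $\bm F_u$. For a latent variable it indexes the children, for $X_j$ it indexes $X_j$ and its children, and $\supp(e_j)=\{j\}$. The \emph{level} of $u$ is $\min\supp(u)$, and $\cU_j$ is the set of labels of level $j$. Thus $\cU_j$ consists of $X_j$, $e_j$ and the latent variables whose first child is $X_j$. For $u\in\cU_j$ we have $F_{ju}=C_{ju}=1$. Put
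\begin{equation}\label{eq:const}
\beta=\frac{\delta}{2\phi r^3},\qquad
\eta_0=\frac{\beta^2}{r^6R^4N}=\frac{\delta^2}{4\phi^2r^{12}R^4N},\qquad
\varepsilon=4\sqrt p\,R^2\eta .
\end{equation}
By Assumption~\ref{as:coef} and a union bound over at most $r^3$ triples, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:margin}
|F_{ku}-F_{kv}|\ge\beta\quad\text{for all } j,\text{ all distinct }u,v\in\cU_j,\text{ and all }k\in(\supp(u)\cup\supp(v))\setminus\{j\}.
\end{equation}

Step~2 imitates the deletion process of Section~\ref{sec:prelim}. A remaining variable is declared a sink if, for some $\hat{\bm a}_u$, it is the only remaining variable whose entry exceeds $\eta$ in absolute value. Once the order is found, the level of $u$ is estimated by the first entry of $\hat{\bm a}_u$ that exceeds $\eta$ in absolute value. Dividing $\hat{\bm a}_u$ by that entry gives a column of $\hat{\bm M}$, and we put $\hat{\bm C}=[\bm I,\hat{\bm M}]$.

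\begin{lemma}\label{lem:order}
Suppose that the model is $R$-bounded and \eqref{eq:margin} holds. From any $\eta$-approximation with $\eta\le\eta_0$, Step~2 finds the causal order and all levels, and every entry of $\hat{\bm C}-\bm C$ has absolute value at most $\varepsilon$.
\end{lemma}

Step~3 uses the following test. For a set $Z$ of labels of level less than $i$, we say that $Z$ is \emph{accepted at $i$} if some $\bm w\in\mathbb R^i$ with $w_i=1$ satisfies
\begin{equation}\label{eq:test}
\|\bm w^\top\hat{\bm C}_{[i],Z}\|^2+\varepsilon^2\|\bm w\|^2\le(r^2R\varepsilon)^2 .
\end{equation}
This is a least-squares problem and takes $O(r^3)$ arithmetic operations. If $Z$ contains no parent of $X_i$, then row $i$ of $\bm I-\bm B$ is a solution. For the sets that we test, the converse will hold with high probability.

The algorithm keeps a set $\cD_j$ of candidates for the disturbance $e_j$, and a set $S(u)$ recording the part of $\supp(u)$ found so far. While it looks for the parents of $X_i$, each level is either \emph{resolved} or \emph{unresolved}. A resolved level $k$ has one \emph{block}, the set $\cD_k$. The blocks of an unresolved level $k$ are the singletons of $\cD_k$. The whole procedure is Algorithm~\ref{alg}. It needs to know neither $q$ nor $N$, and Appendix~\ref{app:example} traces it on an example.

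\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Proposed Method}\label{alg}
\KwIn{$n$ independent observations of $\bm X$, and $K$, $R$, $\Xi$}
\KwOut{A DAG $\hat\cG$ and its total-effect columns}
\textbf{Step 1:} compute the vectors $\hat{\bm a}_u$ and set $\eta\gets\Xi^{c_2K}/\sqrt n$\;
\textbf{Step 2:} compute the causal order, the sets $\cU_j$, and $\hat{\bm C}$\;
\textbf{Step 3:} for all $j$, set $\cD_j\gets\cU_j\setminus\{X_j\}$ and $S(u)\gets\{j\}$ for $u\in\cU_j$\;
\For{$i=2,\dots,p$}{
 Mark all levels unresolved\;
 \For{$j=i-1,\dots,1$}{
  $\cA\gets\emptyset$\;
  \ForEach{$u\in\cU_j$, $v\in\cD_j\setminus\{u\}$, and choice of a block $Z_k$ of each level $k\in S(u)\setminus\{j\}$}{
    $Z\gets\{u,v\}\cup\bigcup_kZ_k$\;
    \lIf{$Z$ is accepted at $i$}{$\cA\gets\cA\cup Z$}
  }
  \lForEach{$k$ with $\cD_k\cap\cA\ne\emptyset$}{$\cD_k\gets\cD_k\cap\cA$, and mark $k$ resolved}
  \lForEach{$u\in\cU_j\setminus\cA$}{$S(u)\gets S(u)\cup\{i\}$}
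 }
}
Choose any $\sigma(j)\in\cD_j$ as the disturbance of $X_j$, and declare the other exogenous labels latent\;
For each observed or latent label $u$, draw $u\to X_k$ for all $k\in S(u)$ with $X_k\ne u$\;
\Return{the resulting DAG $\hat\cG$, the selection $\sigma$, and $\hat{\bm M}$}
\end{algorithm}

We call the output \emph{correct} if two conditions hold. First, $\hat\cG$ equals $\cG$ up to the names of the latent variables. Second, $\bm X$ has a representation \eqref{eq:model} supported on $\hat\cG$ in which $\sigma(j)$ is the disturbance of $X_j$. The second condition says that the columns of $\bm M$ have been arranged consistently with the sparsest DAG.

The \emph{ideal run} of Step~3 starts from the true levels and accepts $Z$ at $i$ exactly when $Z\cap\Pa(X_i)=\emptyset$. Since updates are made only after the innermost loop, the collection of its tests depends on $\cG$ alone.

\begin{lemma}\label{lem:ideal}
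The ideal run makes at most $r^3N$ tests, and its output is correct for every choice of $\sigma$.
\end{lemma}

The next theorem shows that the actual run follows the ideal one. It involves neither $s$ nor the distributions of the exogenous variables, so it can be combined with any estimator of the mixing matrix.

\begin{theorem}\label{thm:robust}
For every $\cG$, under Assumption~\ref{as:coef}, the coefficients have the following property with probability at least $1-\delta$. If the model is $R$-bounded, then for every $\eta\in[0,\eta_0]$ and every $\eta$-approximation, Steps~2 and~3 return a correct output in $O(r^6N)$ arithmetic operations. The entries of $\hat{\bm M}$ have error at most $\varepsilon$.
\end{theorem}

Together with Lemma~\ref{lem:ica}, this gives our main upper bound.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that for every $\cG$, under Assumption~\ref{as:coef}, the coefficients have the following property with probability at least $1-2\delta$. If the model is $R$-bounded, Assumption~\ref{as:noise} holds and
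\[
n\ \ge\ \Xi^{cK}\,N(\cG)^2,
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg} returns a correct output and estimates every total-effect column to within $\Xi^{cK}/\sqrt n$. On this event it uses at most $\Xi^{cK}n$ arithmetic operations, besides one singular value decomposition and one eigendecomposition of size $p^d$.
\end{theorem}

The conclusion of the main theorem of \citet{cai2026} is the case $\eta=0$. Indeed, Steps~2 and~3 then do not involve $R$. Taking uniform coefficients on larger and larger cubes and letting $\delta\to0$ in Theorem~\ref{thm:robust} shows that they are correct for Lebesgue-almost all coefficients. Likewise, the proof of Lemma~\ref{lem:ica} shows that the exact tensor \eqref{eq:cum} yields the exact directions for almost all coefficients, provided that the $\kappa^{(K)}(u)$ are nonzero.

For fixed $K$, both the sample size and the running time are polynomial in $\Xi$ on all DAGs in which every variable has $O(\log p)$ latent parents. The saving in time can be exponential. Suppose that $X_0\to X_k\to Y$ for $k=1,\dots,m$, and that a single confounder points to $X_1,\dots,X_m,Y$. For the edge $X_0\to Y$, the criterion of \citet{cai2026} ranges over $2^m$ combinations of total effects, whereas $N=2$.

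\section{Lower Bound}\label{sec:lower}
This section shows that the factor $N^2$ cannot be avoided by any method, regardless of its running time. The proofs are in Appendix~\ref{app:lower}.

\subsection{Settings}
Fix $m\ge1$ and integers $1\le\ell_1,\dots,\ell_m\le s$. The DAG $\cF_0$ has observed variables $X_0,X_1,\dots,X_m,Y$ and edges $X_0\to X_k\to Y$. For each $k$, it also has $\ell_k$ latent variables with children $X_k$ and $Y$. The DAG $\cF_1$ is $\cF_0$ with the additional edge $X_0\to Y$. Both have fan number $N=\prod_k(1+\ell_k)$.

Fix arbitrary centered non-Gaussian distributions of variance one for independent variables $e_0$, $e_Y$ and $u_{kc}$, where $1\le k\le m$ and $0\le c\le\ell_k$. We require only that $e_Y$ have a density $f$ with $\sqrt f$ absolutely continuous and Fisher information $4\int((\sqrt f)')^2\le J$, where $J\ge1$. Let $h=\min\{1,c_0\sqrt m/s\}$ for a small absolute constant $c_0$. Draw independently and uniformly
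\[
b_k\in[1,2],\qquad \mu_{kc}\in[2c+1,2c+2],\qquad \pi_k\in\{0,\dots,\ell_k\}.
\]
Put $b=0$ under $\cF_0$, and draw $b$ independently and uniformly from $[h,2h]$ under $\cF_1$. The structural equations are
\begin{equation}\label{eq:fan}
\begin{aligned}
X_0&=e_0,\qquad X_k=b_kX_0+\sum_{c=0}^{\ell_k}u_{kc},\\
Y&=bX_0+\sum_k\mu_{k\pi_k}X_k+\sum_k\sum_{c\ne\pi_k}(\mu_{kc}-\mu_{k\pi_k})u_{kc}+e_Y .
\end{aligned}
\end{equation}
Here $u_{k\pi_k}$ is the disturbance of $X_k$, and the other $u_{kc}$ are latent confounders. The parameters are drawn once, and then $n$ observations are generated.

\begin{theorem}\label{thm:lower}
Both models satisfy Assumption~\ref{as:coef} with $\phi=O(s)$ and are $10sm$-bounded. There is an absolute constant $c'>0$ such that, if
\[
n\le\frac{c'N^2}{Js^2m^2},
\]
the distributions of the data under $\cF_0$ and $\cF_1$ have total variation distance at most $1/4$. Hence every estimator returns the wrong DAG with probability at least $3/8$ under one of them.
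\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix $s\ge1$ and $K=2s+3$. Let $\phi$, $H$ and $1/\nu$ be sufficiently large constants depending on $s$, and let $R=10sp$. For a class of DAGs with $p$ observed variables, any two of which share at most $s$ latent parents, let $n^*$ be the least sample size at which some estimator recovers the DAG with probability at least $3/4$ under every $R$-bounded random model on the class that satisfies Assumptions~\ref{as:coef} and~\ref{as:noise}. There is a constant $C$, depending only on $s,\phi,H,\nu$, such that:
\begin{enumerate}
\item for all such DAGs of fan number at most $N$, where $s+1\le N\le(s+1)^{p-2}$,
\[
p^{-C}N^2\le n^*\le p^CN^2;
\]
\item for all such DAGs with at most $\ell$ latent parents per variable, where $1\le\ell\le p-2$,
\[
p^{-C}4^\ell\le n^*\le p^C4^\ell.
\]
\end{enumerate}
\end{corollary}

\subsection{Discussion}
The obstacle is not weak edges or poor conditioning. Take $s=1$ and $m$ large, so that $h=1$. Then every edge coefficient has absolute value between $1$ and $4$, every directed path has length at most two, and the two DAGs have the same ancestral relationships. Under Assumption~\ref{as:noise}, Lemma~\ref{lem:ica} estimates the mixing matrix to any inverse-polynomial accuracy from polynomially many samples. Nevertheless, deciding whether $X_0\to Y$ is present takes at least a constant times $4^m/m^2$ samples.

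The reason is that the data do not reveal which of the $u_{kc}$ is the disturbance of $X_k$. There are therefore $N$ candidate values for the indirect effect of $X_0$ on $Y$. Typically one of them lies within $O(sm/N)$ of the total effect, whether or not there is a direct effect.

\section{Conclusion}
We gave a method that recovers the sparsest DAG of a canonical LvLiNGAM with explicit guarantees on the sample size and the running time. When pairs of variables share boundedly many latent parents, the sample complexity is the square of the fan number, up to polynomial factors.

Some limitations remain. The polynomial factors are large, and we have not evaluated the method empirically. They involve $R$, which can grow exponentially with the depth of a dense DAG with large coefficients. We do not claim that the cumulant order or the dependence on $s$ is optimal. Finally, the lower bound is for a class of DAGs, and a particular DAG with a large fan can be easier when other variables reveal the disturbances of its mediators.

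\appendix
\section{Estimation of the Mixing Matrix and the Causal Order}\label{app:ica}
Step~1 is Jennrich's algorithm \citep{harshman1970}, whose stability is known \citep{goyal2014,bhaskara2014}. We include the argument because we need a conditioning bound for our mixing matrices and an error that is linear in $n^{-1/2}$. All implied constants are absolute.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ica}}]
\emph{Conditioning.} For each latent variable $L$, let $X_j$ and $X_l$ be its first two children, and define
\[
P_L(\bm z)=z_j^{\,t}z_l\prod_{L'}(F_{lL'}z_j-F_{jL'}z_l).
\]
The product runs over the other common latent parents of $X_j$ and $X_l$. There are at most $s-1$ of them and $d\ge s+1$, so $t\ge1$ can be chosen to make the degree $d$. This polynomial vanishes at $\bm F_u$ for every exogenous $u\ne L$, and
\[
P_L(\bm F_L)=F_{lL}\prod_{L'}(F_{lL'}-F_{jL'}F_{lL}).
\]
Given $\bm\theta_j$, each factor is a linear form in $\bm\theta_l$ with a coefficient equal to one. There are at most $q^2$ factors in total. By Assumption~\ref{as:coef}, with probability at least $1-q^2\phi\beta\ge1-\delta$, we have $|P_L(\bm F_L)|\ge\beta^d$ for all $L$. Fix such coefficients, and assume that the model is $R$-bounded.

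Let $\mathcal Y=\sum_u\xi_u\bm F_u^{\otimes d}$, where $u$ is exogenous. The absolute values of the coefficients of $P_L$ sum to at most $(2R)^d$. Viewing $P_L$ as a linear functional on symmetric tensors gives $|\xi_L|\le(2R/\beta)^d\|\mathcal Y\|$. Also $\xi_{e_j}=\mathcal Y_{j\cdots j}-\sum_L\xi_LF_{jL}^d$. Hence $\|\bm\xi\|\le\Xi^{O(K)}\|\mathcal Y\|$. We have $\bm F_u=\|\bm m_u\|(\bm I-\bm B)\bm a_u$, with $1\le\|\bm m_u\|\le\sqrt pR$ and $\|\bm I-\bm B\|\le pR$. Therefore the matrix $\bm W$ with columns $\bm a_u^{\otimes d}$ has full column rank and least singular value $\gamma\ge\Xi^{-O(K)}$. In particular, $\|\bm a_u\pm\bm a_v\|\ge\gamma/d$ for $u\ne v$, so $\bm a_u$ has distance at least $\gamma/(2d)$ from the line through $\bm a_v$.

\emph{Exact matrices.} By \eqref{eq:cum}, the population version of $\hat{\bm Q}(\bm z)$ is
\[
\bm Q(\bm z)=\bm W\operatorname{diag}(\omega_u\bm a_u^\top\bm z)\bm W^\top,\qquad
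\omega_u=\kappa^{(K)}(u)\|\bm m_u\|^K(\bm a_u^\top\bm y)^{K-2d-1}.
\]
Thus $\bm Q(\bm x)\bm Q(\bm y)^+=\bm W\operatorname{diag}(\zeta_u)\bm W^+$, where $\zeta_u=\bm a_u^\top\bm x/\bm a_u^\top\bm y$. Given $\bm y$, the variables $\zeta_u$ and $\zeta_u-\zeta_v$ are Gaussian with standard deviation at least $\gamma/(2d\|\bm y\|)$. By union bounds, with probability at least $1-\delta/2$, the quantities $\|\bm x\|$, $\|\bm y\|$ and $|\bm a_u^\top\bm y|^{-1}$ are at most $\Xi^{O(1)}$, and the numbers $0$ and $\zeta_u$ are pairwise at least $\rho=\Xi^{-O(K)}$ apart. Then $\|\bm Q(\bm x)\|$ and $\|\bm Q(\bm y)^+\|$ are at most $\Xi^{O(K)}$.

\emph{Sampling error.} Each $X_i$ has $L^{2K}$ norm at most $rRH$. By H\"older's and Chebyshev's inequalities, with probability at least $1-\delta/2$, each of the at most $(p+1)^K$ empirical moments of order at most $K$ has error at most $\Xi^{O(K)}/\sqrt n$. This is at most one for large $c_3$. A cumulant is a sum of at most $K^K$ products of moments of total order $K$, with coefficients bounded by $K!$. So for a suitable $c_1$, both $\hat{\bm Q}(\bm x)$ and $\hat{\bm Q}(\bm y)$ have error at most $\varepsilon_1=\Xi^{c_1K}/\sqrt n$.

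\emph{Perturbation.} For large $c_3$, the least nonzero singular value of $\bm Q(\bm y)$ exceeds $4\varepsilon_1$. By Weyl's inequality, $\tilde{\bm Q}$ has rank $p+q$, lies within $2\varepsilon_1$ of $\bm Q(\bm y)$, and satisfies $\|\tilde{\bm Q}^+\|\le2\|\bm Q(\bm y)^+\|$. Matrices of equal rank satisfy
\[
\|\bm A_1^+-\bm A_2^+\|\le3\|\bm A_1^+\|\,\|\bm A_2^+\|\,\|\bm A_1-\bm A_2\|
\]
\citep{wedin1973}. Extend the columns of $\bm W$ by an orthonormal basis of their orthogonal complement. This basis has condition number $\Xi^{O(K)}$. In it, $\hat{\bm Q}(\bm x)\tilde{\bm Q}^+$ becomes $\bm D+\bm E$, where $\bm D$ is diagonal with entries $\zeta_u$ and $0$, and $\|\bm E\|\le\Xi^{O(K)}\varepsilon_1<\rho/4$ for large $c_3$.

The spectrum of $\bm D+t\bm E$, $0\le t\le1$, stays within $\|\bm E\|$ of that of $\bm D$. By continuity, exactly one eigenvalue $\hat\zeta_u$ of $\bm D+\bm E$ lies near each $\zeta_u$. It is real, since nonreal eigenvalues come in conjugate pairs. These are the $p+q$ eigenvalues of largest modulus. A unit eigenvector $\bm z$ satisfies $(\bm D-\hat\zeta_u\bm I)\bm z=-\bm E\bm z$, so its coordinates other than $z_u$ have total norm at most $2\|\bm E\|/\rho$. Hence the corresponding unit eigenvector in the original basis is within $\Xi^{O(K)}\varepsilon_1$ of $\pm\bm a_u^{\otimes d}$. After reshaping, its longest column has norm at least $p^{-d/2}$ and lies within $\Xi^{O(K)}\varepsilon_1$ of a multiple of $\bm a_u$. Normalizing gives the claim.
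\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:order}}]
A zero entry of $\bm m_u$ gives an entry of $\hat{\bm a}_u$ of absolute value at most $\eta$. An entry of absolute value at least $\beta$ gives one above $\eta$, because $\beta/(\sqrt pR)>2\eta$.

Suppose that the remaining variables are $X_1,\dots,X_i$. Columns of level greater than $i$ vanish on them. Let $u$ be exogenous of level $j\le i$. Its $j$-th entry is one, so it passes the threshold. If $X_j$ has no child among the remaining variables, the column of $e_j$ has no other nonzero entry among them, and $X_j$ is declared a sink. Otherwise, the least $k>j$ in $\supp(u)\cup\supp(X_j)$ satisfies $k\le i$. Since $\bm C_u-\bm C_{X_j}=\bm T(\bm F_u-\bm F_{X_j})$ and $\bm T$ is unit lower triangular, $C_{ku}=F_{ku}-F_{kX_j}$. By \eqref{eq:margin}, this entry also passes the threshold, so $u$ declares no sink. Thus exactly the true sinks are declared. The order is correct by induction, and then so are the levels.

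Finally, $|\hat a_{ju}|\ge1/(2\sqrt pR)$, and hence
\[
|\hat C_{ku}-C_{ku}|=\frac{|\hat a_{ku}-C_{ku}\hat a_{ju}|}{|\hat a_{ju}|}\le2\sqrt pR(1+R)\eta\le\varepsilon .\qedhere
\]
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:method}}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ideal}}]
\emph{Invariants.} Call an iteration of the outer loop a round. We show that the following statements hold after round $i$. For $i=1$ they hold by initialization.
\begin{itemize}
\item[(I1)] For each $j$, $e_j\in\cD_j$, and all members of $\cD_j$ have the same set $S$.
\item[(I2)] $S(u)=\supp(u)\cap[i]$ for every $u\in\bm V$ of level at most $i$.
\item[(I3)] If $u\in\bm V$, $k\in\supp(u)\cap[i]$ and $v\in\cD_k$, then $\supp(v)\cap[i]\subseteq\supp(u)$.
\end{itemize}
Assume them for $i-1$. The sets $\cD_k$ only shrink, so (I3) for $i-1$ remains true throughout round $i$. Within this round we also maintain the following property of every level $k$ already processed.
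\begin{itemize}
\item[(I4)] We have $e_k\in\cD_k$. If $k$ is resolved, then $\cD_k\cap\Pa(X_i)=\emptyset$. If $k$ is unresolved, then $\cU_k\setminus\{e_k\}\subseteq\Pa(X_i)$.
\end{itemize}
Consider the processing of level $j$. Neither $\cD_j$ nor $S(u)$ for $u\in\cU_j$ has yet changed in this round. For a test with labels $u,v$, put $u^*=u$ if $u\ne e_j$, and $u^*=v$ otherwise. Then $u^*\in\bm V$, and $S(u)=\supp(u^*)\cap[i-1]$ by (I1) and (I2). Write $\mathcal K=S(u)\setminus\{j\}$. By (I3) and (I4), every test has two properties.
\begin{itemize}
\item[(T1)] $\mathcal K=(\supp(u)\cup\supp(v))\cap\{j+1,\dots,i-1\}$.
\item[(T2)] For $k\in\mathcal K$, either $Z_k$ contains $e_k$ and no parent of $X_i$, or $Z_k=\{h_k\}$, where $h_k$ is a latent parent of $X_i$ of level $k$ with $\supp(h_k)\cap[i-1]\subseteq\mathcal K$.
\end{itemize}
So the test is accepted exactly when $u,v\notin\Pa(X_i)$ and each $Z_k$ is the block containing $e_k$.

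Let $\mathcal Q=\cU_j\setminus(\Pa(X_i)\cup\{e_j\})$. Every accepted test has $u^*\in\mathcal Q$, and every $u\in\mathcal Q$ has an accepted test with $v=e_j$. If $\mathcal Q=\emptyset$, then $\cA=\emptyset$, level $j$ stays unresolved, and $i$ is added to $S(u)$ for all $u\in\cU_j$. Otherwise, $\cA\cap\cU_j=\mathcal Q\cup\{e_j\}$, and the rest of $\cA$ is a union of blocks containing the respective $e_k$. In that case,
\begin{equation}\label{eq:resolve}
\text{for each }u\in\mathcal Q,\text{ every level in }\supp(u)\cap[i-1]\text{ becomes resolved.}
\end{equation}
In both cases (I4) is preserved and extends to level $j$. A label $u\in\cU_j\cap\bm V$ receives $i$ exactly when it is a parent of $X_i$, which gives (I2). Either all or none of the members of the updated $\cD_j$ receive $i$, which gives (I1). At level $i$, both statements hold by initialization.

For (I3), the case $k=i$ is immediate. If $k<i$, it remains to treat $v\in\cD_k\cap\Pa(X_i)$. By (I4), level $k$ is then unresolved at the end of the round. By \eqref{eq:resolve}, every $u\in\bm V$ with $k\in\supp(u)$ is a parent of $X_i$, as required.

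\emph{Number of tests.} Fix $i,u,v$. For each unresolved $k\in\mathcal K$, (I4) gives $u^*\to X_k\to X_i$ and shows that $\cD_k\setminus\{e_k\}$ consists of common latent parents of $X_k$ and $X_i$. These sets lie at distinct levels greater than $j$, so they are disjoint and omit $u^*$. They form a fan, whose weight is the number of choices of blocks. There are at most $r^3$ triples $(i,u,v)$, and hence at most $r^3N$ tests.

\emph{Output.} By (I2) for $i=p$, the selection $\sigma(j)=e_j$ returns $\cG$. If instead $\sigma(j)$ is a latent variable $L$, then $e_j$ is declared latent, and $S(e_j)=S(L)$ by (I1). The output is again $\cG$, with $e_j$ in the place of $L$.

Let $\bm U$ be the unit lower triangular matrix with columns $\bm F_{\sigma(1)},\dots,\bm F_{\sigma(p)}$. Multiplying $(\bm I-\bm B)\bm X=\bm\Lambda\bm L+\bm e$ by $\bm U^{-1}$ gives a representation whose disturbances are the $\sigma(j)$ and whose coefficients are read from $\bm U^{-1}\bm F$. For $u\in\bm V$, (I3) says that $\bm U$ preserves the space of vectors supported on $\supp(u)$. Therefore so does $\bm U^{-1}$, and $\bm U^{-1}\bm F_u$ is supported on $\supp(u)$. If $\sigma(j)=L$, then $\bm F_{e_j}$, and hence $\bm U^{-1}\bm F_{e_j}$, is supported on $\supp(L)$. Thus the representation is supported on $\hat\cG$.
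\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:robust}}]
\emph{The good event.} Consider a test that the ideal run rejects, with $i,j,u,v,\mathcal K$ as above. Let $P$ be the set of $k\in\mathcal K$ for which $Z_k=\{h_k\}$ as in (T2). The matrix $(F_{lh_k})_{l,k\in P}$ is unit lower triangular. So there is a unique $\bm g\in\mathbb R^P$ for which
\begin{equation}\label{eq:z}
\bm z=\bm F_u-\bm F_v-\sum_{k\in P}g_k\bm F_{h_k}
\end{equation}
vanishes on $P$. By (T1) and (T2), the restriction of $\bm z$ to $[i-1]$ is supported on $\mathcal K\setminus P$.

The labels in \eqref{eq:z} are distinct and have level less than $i$. Their entries in row $i$ of $\bm F$ are zero for nonparents of $X_i$, and are distinct entries of $\bm\theta_i$, up to sign, for parents. Hence $z_i=\bm\alpha^\top\bm\theta_i$, where $\bm\alpha$ has the entries $-g_k$ for $k\in P$, an entry $\pm1$ for each of $u,v$ that is a parent of $X_i$, and zeros elsewhere. The vector $\bm\alpha$ depends only on $\bm\theta_1,\dots,\bm\theta_{i-1}$. Assumption~\ref{as:coef} therefore shows that the event
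\begin{equation}\label{eq:bad}
\bm\alpha\ne\bm0\quad\text{and}\quad|z_i|\le\frac{\beta}{N}\|\bm\alpha\|_\infty
\end{equation}
has probability at most $\phi\beta/N$. The tests of the ideal run are fixed by $\cG$, and there are at most $r^3N$ of them. So with probability at least $1-\delta$, \eqref{eq:margin} holds and \eqref{eq:bad} fails for every rejected test. This event does not depend on $\eta$ or on the approximation.

Assume this event and $R$-boundedness. By Lemmas~\ref{lem:order} and~\ref{lem:ideal} and induction along the run, it suffices to show that \eqref{eq:test} gives the ideal answer on every test of the ideal run.

\emph{Tests that should be accepted.} Let $\bm w$ consist of the first $i$ entries of row $i$ of $\bm I-\bm B$. Then $\bm w^\top\bm C_{[i],Z}=\bm F_{i,Z}=\bm0$ and $\|\bm w\|^2\le pR^2$. The left side of \eqref{eq:test} is at most $pR^2(pr+1)\varepsilon^2\le r^4R^2\varepsilon^2$.

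\emph{Tests that should be rejected.} Put $\Gamma=\max\{1,\|\bm g\|_\infty\}$. We first show that
\begin{equation}\label{eq:alpha}
\|\bm\alpha\|_\infty\ge\beta\Gamma .
\end{equation}
If $u$ or $v$ is a parent of $X_i$, then $\|\bm\alpha\|_\infty=\Gamma$. Otherwise $P\ne\emptyset$, since $Z$ contains a parent. For $k=\min P$ we have $g_k=F_{ku}-F_{kv}$, so $|g_k|\ge\beta$ by (T1) and \eqref{eq:margin}. As $\beta\le1$, it follows that $\|\bm\alpha\|_\infty=\|\bm g\|_\infty\ge\beta\Gamma$.

Now suppose that some $\bm w$ satisfies \eqref{eq:test}. Then both $\|\bm w^\top\hat{\bm C}_{[i],Z}\|$ and $\varepsilon\|\bm w\|$ are at most $r^2R\varepsilon$. For every $t\in Z$,
\[
|\bm w^\top\bm C_{[i],t}|\le r^2R\varepsilon+\sqrt p\,\varepsilon\|\bm w\|\le\tau:=r^3R\varepsilon .
\]
Let $\bm y^\top=\bm w^\top\bm T_{[i],[i]}$. Since $\bm T$ is unit lower triangular, $y_i=1$ and $|\bm y^\top\bm F_{[i],t}|\le\tau$ for all $t\in Z$. Taking $t=e_k$ gives $|y_k|\le\tau$ for $k\in\mathcal K\setminus P$. Since $|P|\le|\mathcal K|\le p-2$, equation \eqref{eq:z} gives $|\bm y^\top\bm z_{[i]}|\le p\Gamma\tau$ and $\|\bm z\|_\infty\le pR\Gamma$. Therefore
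\[
|z_i|\le|\bm y^\top\bm z_{[i]}|+\sum_{k\in\mathcal K\setminus P}|y_k||z_k|
\le p^2R\Gamma\tau
\le r^6R^4\eta\,\Gamma
\le\frac{\beta^2\Gamma}{N}
\le\frac{\beta}{N}\|\bm\alpha\|_\infty ,
\]
by \eqref{eq:const} and \eqref{eq:alpha}. Since $\bm\alpha\ne\bm0$, this is \eqref{eq:bad}, a contradiction. The amplification factor $\Gamma$ has cancelled, so no upper bound on it is needed.

Each of the at most $r^3N$ tests costs $O(r^3)$ operations, and the remaining work is $O(r^3)$. The error bound for $\hat{\bm M}$ is part of Lemma~\ref{lem:order}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Intersect the events for the coefficients in Lemma~\ref{lem:ica} and Theorem~\ref{thm:robust}. By \eqref{eq:const}, $1/\eta_0\le4\Xi^{20}N$. For large $c$, the assumed sample size gives $n\ge\Xi^{c_3K}$ and $\Xi^{c_2K}/\sqrt n\le\eta_0$. The two results then give correctness, with $\varepsilon\le\Xi^{O(K)}/\sqrt n$. Forming the empirical moments and the matrices of Step~1 costs $\Xi^{O(K)}n$ operations, and Steps~2 and~3 cost $O(r^6N)\le O(r^6n)$.
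\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{The assumptions.} The coefficient vectors of different equations in \eqref{eq:fan} are independent, and each $b_k$ has density at most one. For the equation of $Y$, condition on $\bm\pi$ and consider a linear form with coefficient vector $\bm\alpha$. Its terms for mediator $k$ are
\[
\alpha_k\mu_{k\pi_k}+\sum_{c\ne\pi_k}\alpha_{kc}(\mu_{kc}-\mu_{k\pi_k}).
\]
Rewritten in the independent variables $\mu_{kc}$, this has at most $s+1$ coefficients, which include the $\alpha_{kc}$ and sum to $\alpha_k$. So either some $\mu_{kc}$ has a coefficient of absolute value at least $\|\bm\alpha\|_\infty/(s+1)$, or, under $\cF_1$, $b$ has one of absolute value $\|\bm\alpha\|_\infty$. Assumption~\ref{as:coef} follows with $\phi=2\max\{s+1,1/h\}=O(s)$.

Substitution in \eqref{eq:fan} gives
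\[
Y=te_0+\sum_{k,c}\mu_{kc}u_{kc}+e_Y,\qquad t=b+\Sigma,\qquad\Sigma=\sum_kb_k\mu_{k\pi_k}\in[0,8sm].
\]
Hence the models are $10sm$-bounded.

\emph{Reduction to one parameter.} Given $\omega=((b_k),(\mu_{kc}))$, the law $Q_{\omega,t}$ of the $n$ observations depends on $b$ and $\bm\pi$ only through $t$. The Fisher information bound implies
\[
\int\big(\sqrt{f(y-x)}-\sqrt{f(y)}\big)^2\,dy\le Jx^2/4 .
\]
Condition on $e_0$ and the $u_{kc}$, and use $\E e_0^2=1$. The squared Hellinger distance between the laws of one observation at $t$ and $t'$ is then at most $J(t-t')^2/4$. It is subadditive over independent observations, and its square root bounds total variation. Thus
\begin{equation}\label{eq:hell}
\mathrm{TV}(Q_{\omega,t},Q_{\omega,t'})\le\sqrt{nJ}\,|t-t'|/2 .
\end{equation}
Let $\rho=1408\,sm/N$. For $c'$ small enough and $n\ge1$, the hypothesis gives $\rho\le\rho\sqrt{nJ}\le1/8$. Add to $t$ an independent uniform variable on $[0,\rho]$, and let $f_0,f_1$ be the densities of the result given $\omega$ under $\cF_0,\cF_1$. By \eqref{eq:hell}, this changes each data distribution by at most $1/16$ in total variation. The law of $\omega$ is the same under both DAGs. So the distance in the theorem is at most $\frac18+\frac12\E\|f_0-f_1\|_{L^1}$, and it remains to show that $\E\|f_0-f_1\|_{L^1}\le1/4$.

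\emph{Second moment.} Given $\omega$, the characteristic function of $\Sigma$ is
\[
\chi(\xi)=\prod_k\frac1{1+\ell_k}\sum_ce^{\mathrm i\xi b_k\mu_{kc}} .
\]
Put $\psi=(1+\xi^2/12)^{-1}$. We use $\sin^2x/x^2\le(1+x^2/3)^{-1}$, which follows from the series of $\csc^2x$ for $|x|<\pi$ and from $\sin^2x\le1$ otherwise. Since $b_k\ge1$, it gives $|\E e^{\mathrm i\xi b_k(\mu_{kc}-\mu_{k\tilde c})}|\le\psi$ for $c\ne\tilde c$. By independence over $k$,
\[
\E|\chi(\xi)|^2\le\prod_k\frac{1+\ell_k\psi}{1+\ell_k}=\E\psi^D=\frac1N+\E\big[\psi^D;\ D\ge1\big],
\]
where $D$ is a sum of independent Bernoulli variables with means $\ell_k/(1+\ell_k)\ge1/2$.

Under $\cF_1$, we have $|1-\E e^{\mathrm i\xi b}|^2\le4\min\{1,h^2\xi^2\}$. The uniform density on $[0,\rho]$ has squared $L^2$ norm $1/\rho$, and its Fourier transform is bounded by one. Plancherel's identity therefore gives
\[
\E\|f_0-f_1\|_{L^2}^2\le\frac4{N\rho}+\frac2\pi\,\E[I_D;\ D\ge1],\qquad
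I_D=\int\psi^D\min\{1,h^2\xi^2\}\,d\xi .
\]
We have $I_1\le12\int\min\{\xi^{-2},h^2\}\,d\xi=48h$. For $D\ge2$, Bernoulli's inequality gives $\psi^D\le(1+D\xi^2/24)^{-2}$, so $I_D\le\frac\pi2h^2(24/D)^{3/2}$. Thus $I_D=O(hD^{-3/2})$ for all $D\ge1$. By Hoeffding's inequality,
\[
\E[D^{-3/2};\ D\ge1]\le(m/4)^{-3/2}+e^{-m/8}=O(m^{-3/2}).
\]
Both densities are supported in $[0,11sm]$. By the Cauchy--Schwarz inequality,
\[
\big(\E\|f_0-f_1\|_{L^1}\big)^2\le\frac{44sm}{N\rho}+O\!\left(\frac{sh}{\sqrt m}\right)\le\frac1{32}+O(c_0)\le\frac1{16}
\]
for $c_0$ small enough. This proves the bound on total variation. The two error probabilities of any estimator then sum to at least $3/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:minimax}}]
Every latent variable has two children, so $q\le s\binom p2$. The upper bounds follow from Theorem~\ref{thm:main} with $\delta=1/12$ and $\Xi=O(p^2)$, together with $N(\cG)\le2^\ell$ in the second case.

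For the lower bounds, give every exogenous variable the standardized gamma distribution of shape three. It has finite Fisher information, finite moments, and nonzero cumulants of every order at least two. Apply Theorem~\ref{thm:lower}, and add isolated observed variables to reach $p$. In the first case take $m=\lfloor\log_{s+1}N\rfloor$ and all $\ell_k=s$, so that the fan number lies between $N/(s+1)$ and $N$. In the second case take $m=\ell$ and all $\ell_k=1$.
\end{proof}

\section{Illustration of the Proposed Algorithm}\label{app:example}
Consider the DAG in Figure~1(a) of \citet{cai2026}. It has $X_1\to X_2\to X_3$, two confounders $L_1,L_2$ of $X_1$ and $X_2$, and one confounder $L_3$ of $X_2$ and $X_3$. Its fan number is two, and
\[
\cU_1=\{X_1,e_1,L_1,L_2\},\qquad\cU_2=\{X_2,e_2,L_3\},\qquad\cU_3=\{X_3,e_3\}.
\]
In round $2$, every pair in $\cU_1$ contains a parent of $X_2$. All tests are rejected, and $S(u)=\{1,2\}$ for $u\in\cU_1$. In round $3$, all tests at level $2$ are rejected for the same reason. Hence $S(u)=\{2,3\}$ for $u\in\cU_2$, and level $2$ has the two blocks $\{e_2\}$ and $\{L_3\}$.

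At level $1$, the sets $\{u,v,e_2\}$ are accepted and the sets $\{u,v,L_3\}$ are rejected. So no label of level $1$ is a parent of $X_3$, and $\cD_2$ shrinks to $\{e_2\}$. This excludes the swap of $L_3$ with $e_2$, which would create the edge $X_1\to X_3$. At the end $\cD_1=\{e_1,L_1,L_2\}$, and each of these three selections gives the true DAG.

\end{document}
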